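\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{\LARGE\bf Necessary and sufficient conditions for infinite horizon convergence in discrete time linear regulator problems with non-quadratic payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Dower showed that the value functions of a discrete time linear regulator problem converge to a quadratic plus an offset, provided that a max-plus fundamental solution converges and the dual of the terminal payoff is continuous and satisfies a strict quadratic bound. These conditions are only sufficient. In this paper, necessary and sufficient conditions are obtained for controllable dynamics, every positive gain parameter, and terminal payoffs with no regularity or growth restriction. Below a critical gain, the value functions are infinite on long horizons. At and above it, the value functions, less any prescribed sequence of constants, converge pointwise to a finite limit if and only if an explicit rescaling of the terminal payoff hypo-converges to a proper function. All limits are identified, and they need not be quadratic. Convergence to the quadratic of Zhang and Dower is characterized by a growth condition on the terminal payoff. At the critical gain, this condition carries logarithmic weights that are fixed by the Jordan structure of the unimodular modes. Rates of convergence to the quadratic limit and several examples are included.
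\end{abstract}

\section{Introduction}

When the terminal payoff is quadratic, the long horizon behaviour of a linear regulator problem is that of a Riccati equation, and is well understood. Willems \cite{W71} related the extremal solutions of the algebraic equation to a frequency domain inequality, and Callier and Willems \cite{CW81} gave a convergence criterion in continuous time. Singular dynamics and unimodular modes are treated in discrete time in \cite{SGG86,CCG09}.

No such reduction is available for a non-quadratic terminal payoff. Building on \cite{M08}, Zhang and Dower \cite{ZD,ZD2} represented the value function $W_k$ on horizon $k$ through a quadratic max-plus kernel that is independent of the terminal payoff. They showed that the Hessian of this kernel has a block diagonal limit if its initial value satisfies a block dominance condition \cite[Theorem 4.4]{ZD}. Their main infinite horizon result \cite[Theorem 4.5]{ZD} assumes this convergence. It also assumes that the max-plus dual of the terminal payoff is continuous and, far from the origin, lies below a quadratic determined by the limit kernel, with a margin $\varepsilon|z|^2$. The conclusion is that $W_k$ tends to a quadratic plus a constant.

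Related results for non-quadratic terminal data are also of the sufficient kind. Esteve, Kouhkouh, Pighin and Zuazua \cite{EKPZ} prove convergence, up to a linear drift, for continuous time problems with a convex quadratic running cost and a locally Lipschitz terminal cost that is bounded below. Stabilizing terminal costs are studied in \cite{GZ}, and local decay of smooth terminal perturbations near a hyperbolic equilibrium in \cite{HS}. For Hamilton--Jacobi equations on $\R^n$, convergence theorems appear in \cite{I08,II09} and examples of non-convergence in \cite{BR06,BLNP}. The closest work on the possible limits is that of Akian, Gaubert and Walsh \cite{AGW06,AGW09}. They represent max-plus eigenfunctions by means of an abstract Martin boundary, and compute non-quadratic ones for the dynamics $\dot x=u$ with payoff $-|x|^2-|u|^2$. That representation does not identify the terminal payoffs attracted to a given eigenfunction.

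In this paper, the convergence question of \cite{ZD} is answered for controllable dynamics and arbitrary terminal payoffs. The gain parameter $\gamma>0$ has a critical value $\gamma_*$, below which $W_k\equiv+\infty$ for large $k$. For $\gamma\ge\gamma_*$, the following results are obtained.
\begin{itemize}
\item For any real constants $c_k$, the functions $W_k-c_k$ have a finite pointwise limit if and only if a rescaled terminal payoff hypo-converges to a proper function (Theorem \ref{thm:main}). This parametrizes all real-valued eigenfunctions and determines their domains of attraction (Corollary \ref{cor:eig}).
\item If $\gamma>\gamma_*$ or $c_k=0$, the limit is a fixed quadratic plus the Moreau envelope of a self-similar function (Theorem \ref{thm:explicit}).
\item The conclusion of \cite[Theorem 4.5]{ZD} is equivalent to an explicit growth condition (Theorem \ref{thm:quad}). If $\gamma>\gamma_*$ and the state matrix is invertible, the margin $\varepsilon|z|^2$ is replaced by any margin that is bounded below and tends to infinity, and this is necessary. If $\gamma=\gamma_*$, logarithmic weights appear.
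\item Under that growth condition, convergence is exponential for $\gamma>\gamma_*$. For $\gamma=\gamma_*$, the error is $O(1/k)$ if the margin is bounded below and tends to infinity (Theorem \ref{thm:rate}).
\end{itemize}
The difficulty in the necessity part is that a Legendre transform determines a function only up to its concave hull. It is resolved by comparing the limit at different horizons, which recovers Moreau envelopes with arbitrarily strong penalties. The argument needs no hyperbolicity, and so applies at the critical gain.

The paper is arranged as follows. Section \ref{sec:prob} states the problem and recalls hypo-convergence. Section \ref{sec:fund} develops the required properties of the fundamental solution, and Section \ref{sec:inf} contains the convergence theorems. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:conc}. The notation $\R^-\doteq\R\cup\{-\infty\}$ and $|y|_H\doteq(y^THy)^{1/2}$, $H\ge0$, is used. The spectral norm and pseudo-inverse of $H$ are $\|H\|$ and $H^\dagger$. The relation $a\asymp b$ means that $C^{-1}b\le a\le Cb$ with a uniform constant $C$, in the semidefinite order for matrices.

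\section{Linear regulator problems with non-quadratic payoff}
\label{sec:prob}

\subsection{Optimal control problem}

Consider the system $x_{j+1}=Ax_j+Bw_j$, with $x_j\in\R^n$, $w_j\in\R^m$ and $x_0=x$. The value function on horizon $k$ is
\begin{equation}
W_k(x)\doteq\sup_{w}\Big\{\sum_{j=0}^{k-1}\ell(x_j,w_j)+\Psi(x_k)\Big\},
\qquad
\ell(x,w)\doteq\half x^T\Phi x-\tfrac{\gamma^2}{2}|w|^2 .
\end{equation}
It may take infinite values. The following is the only standing assumption.

\begin{assumption}
$(A,B)$ is controllable, $\Phi=\Phi^T>0$, $\gamma>0$, and $\Psi:\R^n\to\R^-$ is not identically $-\infty$.
\end{assumption}

Dynamic programming gives $W_{k+1}=\cS_1W_k$, where $(\cS_1\phi)(x)\doteq\sup_w\{\ell(x,w)+\phi(Ax+Bw)\}$. A function $W:\R^n\to\R$ with $\cS_1W=\lambda+W$ is an \emph{eigenfunction} with eigenvalue $\lambda$. Necessarily $\lambda\ge0$, since $(\cS_1W)(0)\ge W(0)$.

The relevant frequency condition is
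\begin{equation}
\xi^*\Phi\xi\le\gamma^2|\omega|^2
\quad\text{whenever}\quad
e^{i\theta}\xi=A\xi+B\omega,\quad \xi\in\mathbb{C}^n,\ \omega\in\mathbb{C}^m,\ \theta\in\R .
\label{eq:freq}
\end{equation}
It holds exactly when $\gamma\ge\gamma_*$, where the \emph{critical gain} is
\[
\gamma_*\doteq\max_\theta\big\|\Phi^{1/2}(e^{i\theta}I-A)^{-1}B\big\| ,
\]
with $\gamma_*\doteq\infty$ if $A$ has a unimodular eigenvalue.

\begin{remark}
Positivity of $\Phi$ serves only to define $\gamma_*$. The results hold for any symmetric $\Phi$, provided that $\gamma\ge\gamma_*$ is read as \eqref{eq:freq}, and $\gamma>\gamma_*$ as strict inequality in \eqref{eq:freq} for all $(\xi,\omega)\ne0$.
\end{remark}

\subsection{Hypo-convergence}

Let $X$ be a subspace of $\R^n$. A function $f:X\to[-\infty,\infty]$ is \emph{proper} if it is nowhere $+\infty$ and not identically $-\infty$. A sequence $f_k$ \emph{hypo-converges} to $f$ if, for every $p\in X$,
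\begin{itemize}
\item $\limsup_kf_k(p_k)\le f(p)$ for every sequence $p_k\to p$, and
\item $f_k(p_k)\to f(p)$ for some sequence $p_k\to p$, called a recovery sequence.
\end{itemize}
Three standard facts are used \cite[4.19, 7.2, 7.4, 7.6]{RW}. Hypo-limits are upper semicontinuous (usc). Every sequence has a hypo-convergent subsequence, whose limit may be improper. A sequence hypo-converges if all of its subsequential hypo-limits coincide.

It is immediate from the definition that hypo-convergence is preserved by two operations: composition with linear isomorphisms that converge to an isomorphism, and addition of continuous real functions that converge locally uniformly. Define
\[
(\cL f)(x)\doteq\sup_{p\in X}\{f(p)+p^Tx\},\qquad x\in\R^n .
\]

\begin{lemma}
\label{lem:L}
Suppose that $f_k$ hypo-converges to $f$, and that $f_k(p)\le b-\eta|p|^2$ for some $b$, some $\eta>0$ and all large $k$. Then $\cL f_k\to\cL f$ pointwise. The convergence is locally uniform if $f$ is proper.
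\end{lemma}
\begin{IEEEproof}
Recovery sequences give $\liminf_k\cL f_k(x)\ge\cL f(x)$. Along any subsequence on which $\cL f_k(x)$ is bounded below, near maximizers are bounded. Passing to a limit point gives $\limsup_k\cL f_k(x)\le\cL f(x)$. If $f$ is proper, then $\cL f$ and all $\cL f_k$ with $k$ large are finite convex functions, so the convergence is locally uniform.
\end{IEEEproof}

\section{Max-plus fundamental solution}
\label{sec:fund}

Let $\rS_k(x,z)$ be the supremum of $\sum_{j<k}\ell(x_j,w_j)$ over trajectories from $x_0=x$ to $x_k=z$. This is the kernel $\rS_{k,3}$ of \cite{ZD}. For $k\ge n$, controllability gives $\rS_k>-\infty$, and
\begin{equation}
W_k(x)=\sup\{\rS_k(x,z)+\Psi(z):\Psi(z)>-\infty\}.
\label{eq:rep}
\end{equation}
Horizons are assumed to be at least $n$ from here on.

\subsection{Convergence of the kernel}

The next theorem is a discrete time form of the theory of \cite{W71}, and its convergence assertion is essentially classical. A proof is included because the representation \eqref{eq:S} is needed with no invertibility assumption.

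\begin{theorem}
\label{thm:kernel}
(i) If $\gamma<\gamma_*$, there exists $k_0$ such that $\rS_k\equiv+\infty$ and $W_k\equiv+\infty$ for all $k\ge k_0$ and all $\Psi$.

(ii) If $\gamma\ge\gamma_*$, there exist quadratic forms $V_\pm(x)=\half x^TP_\pm x$, a matrix $M$, and symmetric matrices $H_k\downarrow D\doteq P_+-P_-\ge0$ such that
\begin{equation}
\rS_k(x,z)=V_+(x)-V_+(z)-\half|x-M^kz|_{H_k}^2,
\qquad |M^kz|_{H_k}\downarrow0 .
\label{eq:S}
\end{equation}
In particular, $\rS_k(x,z)\to V_-(x)-V_+(z)$.

(iii) $D>0$ if $\gamma>\gamma_*$, while $D$ is singular if $\gamma=\gamma_*$.
\end{theorem}
\begin{IEEEproof}
(i) Let $(\xi,\omega,\theta)$ violate \eqref{eq:freq}. The real and imaginary parts of $(e^{ij\theta}\xi,e^{ij\theta}\omega)$ are bounded trajectories whose running payoffs add up to a positive constant at each step. One of them therefore accumulates an arbitrarily large payoff. Joining its end points to the origin in $n$ steps has bounded cost, so some trajectory from $0$ to $0$, of length $l$ say, has positive payoff. Scaling gives $\rS_l(0,0)=\infty$. For $k\ge l+2n$ it follows that $\rS_k(x,z)\ge\rS_n(x,0)+\rS_l(0,0)+\rS_{k-l-n}(0,z)=\infty$.

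(ii) Extend a trajectory from $0$ to $0$ by zero. Its Fourier transform satisfies $e^{i\theta}\hat x=A\hat x+B\hat w$, so its payoff is nonpositive by \eqref{eq:freq} and Parseval's identity. Hence $\rS_n(0,x)+\rS_k(x,z)+\rS_n(z,0)\le0$. Thus $\rS_k$ is finite, and is a quadratic form, being a partial supremum of one.

A trajectory may rest at the origin at no cost, so $\rS_k(x,0)$ and $\rS_k(0,x)$ are nondecreasing in $k$. Their sum is nonpositive. Consequently,
\[
V_-(x)\doteq\lim_k\rS_k(x,0),\qquad V_+(x)\doteq-\lim_k\rS_k(0,x)
\]
are quadratic forms with $V_-\le V_+$. Put $r_\pm(x,w)\doteq V_\pm(x)-V_\pm(Ax+Bw)-\ell(x,w)$. Apply dynamic programming to the first step of $\rS_{k+1}(x,0)$ and to the last step of $\rS_{k+1}(0,z)$. Increasing limits commute with suprema, so
\begin{equation}
\min_wr_-(x,w)=0,\qquad \min\{r_+(x,w):Ax+Bw=z\}=0
\label{eq:r}
\end{equation}
for all $x$ and $z$. The infima are attained because $r_\pm$ are nonnegative quadratic forms.

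By \eqref{eq:r}, $[A\ B]$ maps the null space of $r_+$ onto $\R^n$. Fix matrices $M,N$ with $AM+BN=I$ and $r_+(Mz,Nz)=0$ for all $z$. Each step of a trajectory can be written uniquely as $(x_j,w_j)=(Mx_{j+1},Nx_{j+1})+u_j$ with $u_j\in\ker[A\ B]$, and then $r_+(x_j,w_j)=r_+(u_j)$. Let $\pi u$ denote the state component of $u$. Then $x_0-M^kx_k=\sum_{j<k}M^j\pi u_j$, and the payoff equals $V_+(x_0)-V_+(x_k)-\sum_jr_+(u_j)$. This proves the identity in \eqref{eq:S}, with
\begin{equation}
\half|y|_{H_k}^2\doteq\min\Big\{\sum_{j<k}r_+(u_j):\ y=\sum_{j<k}M^j\pi u_j,\ u_j\in\ker[A\ B]\Big\}.
\label{eq:H}
\end{equation}
The pair $(M,\pi)$ is controllable, since every state can be steered to $0$. Setting $z=0$ in the identity gives $H_k\downarrow D$, and setting $x=0$ gives $|M^kz|_{H_k}\downarrow0$. The cross term tends to zero by the Cauchy--Schwarz inequality.

(iii) If $\gamma>\gamma_*$, then \eqref{eq:freq} persists with $\Phi+\varepsilon I$ in place of $\Phi$ for some $\varepsilon>0$. Parseval's identity then gives $\rS_k(0,x)+\rS_k(x,0)\le-\frac\varepsilon2|x|^2$, so $D\ge\varepsilon I$.

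If $\gamma=\gamma_*$, equality holds in \eqref{eq:freq} for some $(\xi,\omega,\theta)$ with $\xi\ne0$. The values of $r_+$ on the two associated real trajectories add up to zero at each step, so both vanish. On either trajectory, $|x_0-M^kx_k|_{H_k}=0$. As $x_k$ is bounded, $|x_0|_D\le|M^kx_k|_{H_k}\to0$. Hence $D\xi=0$.
\end{IEEEproof}

\begin{remark}
\label{rem:M}
The gradient of $r_+$ vanishes at $(Mz,Nz)$, so $\gamma^2N=B^TP_+$ and $(P_+-\Phi)M=A^TP_+$. If $A$ is invertible, then $M=A^{-1}(I-\gamma^{-2}BB^TP_+)$. In that case $M$ is also invertible, since $Mz=0$ implies in turn $P_+z=0$, $Nz=0$ and $z=0$.
\end{remark}

For the rest of the paper, $\gamma\ge\gamma_*$. Put $E_k\doteq H_k-D$ and $Q_k\doteq H_kM^k$. Both tend to zero, and
\begin{equation}
\rS_k(x,z)=V_-(x)-\half|x|_{E_k}^2+x^TQ_kz+\rS_k(0,z).
\label{eq:split}
\end{equation}
By \eqref{eq:H}, $|My|_{H_{k+1}}\le|y|_{H_k}$, so $\ker D$ is invariant under $M$. Let $\Pi$ be the orthogonal projection onto $\ran D$, and define
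\[
Y\doteq\Pi\ran M^n,\qquad L\doteq\Pi M|_Y .
\]
Then $L$ is an automorphism of $Y$, and $\Pi M^kz=L^{k-n}\Pi M^nz$. Since $|M^kz|_D\to0$, also $L^j\to0$.

\subsection{Asymptotics of the kernel}

The behaviour of $H_k$ at the critical gain follows from a standard rescaling of Gramians. Let $(G,C)$ be a controllable pair on $\R^n$, let $R\ge0$, and define
\begin{equation}
|y|_{\Gamma_k}^2\doteq\min\Big\{\sum_{j<k}|v_j|_R^2:\ y=\sum_{j<k}G^jCv_j\Big\}.
\label{eq:Gamma}
\end{equation}
Let $\cR$ be the smallest $G$-invariant subspace containing $C\ker R$. Fix a complex Jordan basis for the map induced by $G$ on $\R^n/\cR$. Let $\sigma(y)$ collect the coordinates of $y$ for eigenvalues in the open unit disc, and let $\zeta_i(y)$ be its coordinates for unimodular eigenvalues. Along a unimodular chain of length $s$, assign the indices $m_i=s,s-1,\dots,1$, starting from the eigenvector. Put
\begin{equation}
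\chi_t(y)\doteq\sum_i\frac{|\zeta_i(y)|^2}{t^{\,2m_i-1}},\qquad t>0 .
\label{eq:chi}
\end{equation}

\begin{lemma}
\label{lem:gram}
$\ker\Gamma_k=\cR$ for all $k\ge n$. If $|G^ky|_{\Gamma_k}\to0$ for every $y$, then, uniformly in $y$ and $k\ge n$,
\[
|y|_{\Gamma_k}^2\asymp|\sigma(y)|^2+\chi_k(y),\qquad
|G^ky|_{\Gamma_k}^2\asymp|\sigma(G^ky)|^2+\chi_k(y).
\]
\end{lemma}
\begin{IEEEproof}
By the Cayley--Hamilton theorem, inputs in $\ker R$ generate exactly $\cR$, which proves the first claim. After passing to the quotient and rescaling the remaining inputs, it may be assumed that $\cR=\{0\}$ and $R=I$. Then
\[
\Gamma_k^{-1}=\sum_{j<k}G^jCC^T(G^j)^T\asymp\sum_{j<k}G^j(G^j)^T .
\]
The upper bound is clear. For the lower bound, $n\Gamma_k^{-1}\ge\sum_{j\le k-n}G^j\Gamma_n^{-1}(G^j)^T$ with $\Gamma_n^{-1}>0$, and each omitted term $G^j(G^j)^T$, $k-n<j<k$, is at most a constant times the term with $j=k-n$.

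A change of basis affects this comparison only through constants, so each Jordan block $\Lambda=\tau I+U$, of size $s$, can be treated separately. If $|\tau|<1$, then $\sum_{j<k}\Lambda^j(\Lambda^j)^*\asymp I$. If $|\tau|>1$, the block contributes the form with matrix $(\sum_{j=1}^k\Lambda^{-j}(\Lambda^{-j})^*)^{-1}$ to $|G^ky|_{\Gamma_k}^2$. This does not tend to zero, so there is no such block.

If $|\tau|=1$, put $\Delta_k\doteq\diag(k^{s-1},\dots,k,1)$. Then $\Delta_k^{-1}\Lambda^j\Delta_k=\tau^j(I+\bar\tau U/k)^j$. With $e_s$ the last unit vector,
\[
\frac1k\,\Delta_k^{-1}\sum_{j<k}\Lambda^j(\Lambda^j)^*\,\Delta_k^{-1}
\ \longrightarrow\ \int_0^1e^{t\bar\tau U}e_se_s^Te^{t\tau U^T}dt>0 .
\]
The block sum is thus comparable to $k\Delta_k^2$, which gives the first estimate. The second follows because $\Delta_k^{-1}\Lambda^k\Delta_k$ and its inverse are bounded.
\end{IEEEproof}

From now on, $\chi_t$ denotes \eqref{eq:chi} for the data of \eqref{eq:H}, that is, $G=M$ and $C=\pi$, with cost $2r_+$ on $\ker[A\ B]$. Letting $k\to\infty$ in the first estimate gives $|y|_D\asymp|\sigma(y)|$. Therefore
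\begin{equation}
|M^kz|_{H_k}^2\asymp|M^kz|_D^2+\chi_k(z),
\label{eq:comp}
\end{equation}
and $\chi_t\equiv0$ when $\gamma>\gamma_*$.

\subsection{Propagation of the kernel}

The recursions of \cite[Theorem 3.1]{ZD} are needed in a form that allows a singular pivot. Define
\[
R\doteq\gamma^2I-B^TP_-B,\qquad F\doteq A+BR^\dagger B^TP_-A,\qquad q(p)\doteq\half p^TBR^\dagger B^Tp .
\]

\begin{lemma}
\label{lem:prop}
The subspace $X\doteq\ran Q_k$ is independent of $k\ge n$, and $T\doteq F^T|_X$ is an automorphism of $X$. Moreover:
\begin{enumerate}
\item[(a)] There are automorphisms $T_k\to T$ of $X$ and nonnegative quadratic forms $q_k\to q$ with
\begin{equation}
Q_{k+1}=T_kQ_k,\qquad \rS_{k+1}(0,z)=\rS_k(0,z)+q_k(Q_kz).
\label{eq:rec}
\end{equation}
\item[(b)] The form $\sum_{j=0}^{n-1}q(T^jp)$ is positive definite on $X$.
\item[(c)] For $j\ge n$, the form $\hat q_j(p)\doteq\sum_{i=1}^jq(T^{-i}p)$ satisfies $|p|^2\le2\|E_j\|\,\hat q_j(p)$ on $X$.
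\item[(d)] For $\mu:X\to\R^-$, put $\cT\mu\doteq(\mu+q)\circ T^{-1}$. Then $\cS_1(V_-+\cL\mu)=V_-+\cL\cT\mu$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:r}, $R\ge0$ and $r_-(x,w)=\half|v|_R^2$, where $v\doteq w-R^\dagger B^TP_-Ax$. The dynamics become $x_{j+1}=Fx_j+Bv_j$. Let $J_k$ be the matrix \eqref{eq:Gamma} for the data $(F,B,R)$. Then
\[
\rS_k(x,z)=V_-(x)-V_-(z)-\half|z-F^kx|_{J_k}^2 ,
\]
and comparison with \eqref{eq:split} yields
\begin{equation}
Q_k=(F^k)^TJ_k,\qquad E_k=(F^k)^TJ_kF^k .
\label{eq:J}
\end{equation}
By Lemma \ref{lem:gram}, $\cR=\ker J_k$ is independent of $k$, is $F$-invariant, and contains $B\ker R$. Hence $\ran Q_k=(F^T)^k\cR^\perp$. This subspace of $\cR^\perp$ is constant for $k\ge n$, and $F^T$ maps it onto itself. Also, $B^Tp\perp\ker R$ for $p\in X$, and $E_kB\ker R=\{0\}$.

(a) The matrices $R_k\doteq R+B^TE_kB$ converge to $R$ and have the same kernel as $R$, so $R_k^\dagger\to R^\dagger$. With $p=Q_kz$, dynamic programming and \eqref{eq:split} give
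\begin{align*}
\rS_{k+1}(x,z)-V_-(x)-\rS_k(0,z)
&=\sup_v\big\{p^T(Fx+Bv)-\half|v|_R^2-\half|Fx+Bv|_{E_k}^2\big\}\\
&=p^TFx-\half|Fx|_{E_k}^2+\half|B^T(p-E_kFx)|_{R_k^\dagger}^2 .
\end{align*}
This proves \eqref{eq:rec} with $T_k\doteq F^T(I-E_kBR_k^\dagger B^T)|_X$ and $q_k(p)\doteq\half|B^Tp|_{R_k^\dagger}^2$. The map $T_k$ sends $X$ onto $\ran Q_{k+1}=X$.

(b) On $X$, $q(p)=0$ forces $B^Tp=0$. The claim follows from controllability of $(F,B)$.

(c) Steer $x_0=p$ to $x_j=0$ with the least energy, $\sum_i|v_i|_R^2=|p|_{E_j}^2$. The vectors $p_i\doteq T^{-i}p$ satisfy $p_{i+1}^Tx_{i+1}=p_i^Tx_i+p_{i+1}^TBv_i$. Summing gives $|p|^2=-\sum_{i<j}p_{i+1}^TBv_i$. By the Cauchy--Schwarz inequality, $|p|^4\le2\hat q_j(p)|p|_{E_j}^2$.

(d) The left side at $x$ equals $V_-(x)+\sup_{p,v}\{\mu(p)+p^T(Fx+Bv)-\half|v|_R^2\}$. The supremum over $v$ of $p^TBv-\half|v|_R^2$ is $q(p)$.
\end{IEEEproof}

\section{Infinite horizon linear regulator problems}
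\label{sec:inf}

\subsection{Convergence of the value functions}

Define the rescaled terminal payoffs
\begin{equation}
\mu_k(p)\doteq\sup\{\Psi(z)+\rS_k(0,z):Q_kz=p\},\qquad p\in X .
\label{eq:mu}
\end{equation}
They are a finite horizon counterpart of the spectral measure in \cite{AGW06,AGW09}. Fix real constants $c_k$, and put $\nu_k\doteq\mu_k-c_k$ and $d_k\doteq c_{k+1}-c_k$. By \eqref{eq:rep}, \eqref{eq:split} and \eqref{eq:rec},
\begin{align}
W_k-c_k&=\rS_k(\cdot,0)+\cL\nu_k, \label{eq:WL}\\
\nu_{k+1}(T_kp)&=\nu_k(p)+q_k(p)-d_k. \label{eq:nu}
\end{align}
The first lemma shows that local bounds on $\nu_k$ imply a global one.

\begin{lemma}
\label{lem:tight}
Suppose that (i) $\limsup_k\sup_{|p|\le\rho}\nu_k(p)<\infty$ for every $\rho$, and (ii) $\liminf_k\nu_k(p_k)>-\infty$ for some bounded sequence $p_k$. Then $d_k$ is bounded, and there exist $b$ and $\eta>0$ such that $\nu_k(p)\le b-\eta|p|^2$ for all $p\in X$ and all large $k$.
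\end{lemma}
\begin{IEEEproof}
Evaluating \eqref{eq:nu} at $p=p_k$ bounds $d_k$ from below. Evaluating it at $p=T_k^{-1}p_{k+1}$ bounds $d_k$ from above, by $\bar d\ge0$ say. By Lemma \ref{lem:prop}(a),(b), there exist $\eta>0$ and $k_0$ such that every orbit $y_{j+1}=T_jy_j$ satisfies
\[
\nu_{k+n}(y_{k+n})\ge\nu_k(y_k)+2\eta|y_k|^2-n\bar d,\qquad k\ge k_0 .
\]
Choose $\rho$ with $\eta\rho^2\ge n\bar d$. Increase $k_0$ so that $\nu_k(p)\le b_0$ for $|p|\le\rho$ and $k\ge k_0$.

Every orbit has the form $y_j=Q_jz$, and so tends to zero. If $|y_k|>\rho$, follow the orbit in blocks of $n$ steps until a block ends in the ball of radius $\rho$. No block decreases $\nu$, and the first increases it by at least $\eta|y_k|^2$. Hence $\nu_k(y_k)\le b_0-\eta|y_k|^2$. The claim follows with $b\doteq b_0+\eta\rho^2$.
\end{IEEEproof}

The second lemma recovers a function that need not be concave from its transforms at earlier horizons. Its last step is the familiar approximation by Moreau envelopes \cite[1.25]{RW}.

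\begin{lemma}
\label{lem:inv}
A usc function $\mu:X\to\R^-$ that is bounded above is determined by the functions $\cL\cT^{-j}\mu$, $j\ge n$.
\end{lemma}
\begin{IEEEproof}
By induction, $(\cT^{-j}\mu)(T^{-j}p)=\mu(p)-\hat q_j(p)$. Fix $p_0\in X$. The function $p\mapsto\hat q_j(p)+\hat q_j(p_0)-\hat q_j(p-p_0)$ is linear on $X$, so it equals $x_j^TT^{-j}p$ for some $x_j$ that is independent of $\mu$. Then
\[
(\cL\cT^{-j}\mu)(x_j)-\hat q_j(p_0)=\sup_{p\in X}\{\mu(p)-\hat q_j(p-p_0)\}.
\]
By Lemma \ref{lem:prop}(c), $\hat q_j\to\infty$ uniformly outside each neighbourhood of $0$. As $\mu$ is usc and bounded above, the right side tends to $\mu(p_0)$.
\end{IEEEproof}

Let $\mathscr{M}_\lambda$ be the set of proper usc functions $\mu$ on $X$ that are bounded above and satisfy $\cT\mu=\mu+\lambda$, that is,
\[
\mu(Tp)=\mu(p)+q(p)-\lambda,\qquad p\in X .
\]

\begin{theorem}
\label{thm:main}
Let $\gamma\ge\gamma_*$, and let $c_k$ be any real sequence. The following are equivalent.
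\begin{enumerate}
\item[(a)] $W_k-c_k$ converges pointwise to a function $W:\R^n\to\R$.
\item[(b)] $\mu_k-c_k$ hypo-converges on $X$ to a proper function $\mu$.
\end{enumerate}
In that case, the convergence in (a) is locally uniform, $c_{k+1}-c_k$ tends to some $\lambda\ge0$, and
\[
\mu\in\mathscr{M}_\lambda,\qquad W=V_-+\cL\mu,\qquad \cS_1W=\lambda+W .
\]
\end{theorem}
\begin{IEEEproof}
Assume (b). Hypothesis (i) of Lemma \ref{lem:tight} holds because $\mu<\infty$. Hypothesis (ii) holds along a recovery sequence at a point where $\mu$ is finite. Lemmas \ref{lem:tight} and \ref{lem:L}, together with \eqref{eq:WL}, show that $W_k-c_k\to V_-+\cL\mu$ locally uniformly, and that $\mu$ is bounded above.

If $\lambda$ is a limit point of the bounded sequence $d_k$, then taking hypo-limits in \eqref{eq:nu} gives $\cT\mu=\mu+\lambda$. Since $\mu$ is proper, this equation determines $\lambda$, so $d_k\to\lambda$. Lemma \ref{lem:prop}(d) gives $\cS_1W=\lambda+W$, and hence $\lambda\ge0$.

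Assume (a). By \eqref{eq:WL}, $\cL\nu_k\to u\doteq W-V_-$ pointwise. For large $k$, the convex functions $\cL\nu_k$ are bounded above by a constant $b$ at the vertices of $[-1,1]^n$, and hence on the unit ball. Thus $\nu_k(p)\le b-|p|$. Also, $\sup\nu_k=\cL\nu_k(0)\to u(0)$. Near maximizers of $\nu_k$ are therefore bounded, and Lemma \ref{lem:tight} applies.

Let $\mu$ be the hypo-limit of a subsequence $\nu_{k_i}$. By a diagonal argument, it may be assumed that $d_{k_i-j}$ converges to some $\lambda_j$ for each $j\ge1$. Applying \eqref{eq:nu} repeatedly shows that $\nu_{k_i-j}$ hypo-converges to
\[
\mu^j\doteq\cT^{-j}\mu+\lambda_1+\dots+\lambda_j .
\]
Since the whole sequence $\cL\nu_k$ tends to $u$, Lemma \ref{lem:L} gives $\cL\mu^j=u$ for every $j\ge0$. In particular, $\mu$ is proper.

As $\cT\mu^j=\mu^{j-1}+\lambda_j$, Lemma \ref{lem:prop}(d) yields $\cS_1W=W+\lambda_j$. Every $\lambda_j$ therefore equals $\lambda\doteq(\cS_1W)(0)-W(0)$, and
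\[
\cL\cT^{-j}\mu=u-j\lambda,\qquad j\ge0 .
\]
The right side depends only on $W$. By Lemma \ref{lem:inv}, so does $\mu$. All subsequential hypo-limits of $\nu_k$ thus coincide, which proves (b).
\end{IEEEproof}

\begin{corollary}
\label{cor:eig}
For $\gamma\ge\gamma_*$ and each $\lambda$, the map $\mu\mapsto V_-+\cL\mu$ is a bijection from $\mathscr{M}_\lambda$ onto the eigenfunctions with eigenvalue $\lambda$. For $\mu\in\mathscr{M}_\lambda$, $W_k-c_k\to V_-+\cL\mu$ pointwise if and only if $\mu_k-c_k$ hypo-converges to $\mu$.
\end{corollary}
\begin{IEEEproof}
Let $\mu\in\mathscr{M}_\lambda$. Then $\mu(p)=\mu(T^np)+n\lambda-\sum_{j<n}q(T^jp)\le b-\eta|p|^2$ for some $b$ and $\eta>0$, by Lemma \ref{lem:prop}(b). Hence $V_-+\cL\mu$ is real-valued, and it is an eigenfunction by Lemma \ref{lem:prop}(d). Injectivity follows from Lemma \ref{lem:inv}, since $\cT^{-j}\mu=\mu-j\lambda$. For surjectivity, apply Theorem \ref{thm:main} with $\Psi=W$ and $c_k=k\lambda$. The last assertion follows from Theorem \ref{thm:main} and injectivity.
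\end{IEEEproof}

\subsection{Self-similar form of the limit}

Define the excess terminal payoff and its supremum by
\[
g\doteq\Psi-V_+,\qquad \kappa\doteq\sup g\in(-\infty,\infty].
\]
By \eqref{eq:rep} and \eqref{eq:S},
\begin{equation}
W_k(x)=V_+(x)+\sup_z\big\{g(z)-\half|x-M^kz|_{H_k}^2\big\}.
\label{eq:Wg}
\end{equation}
It follows that $V_-+\kappa\le\liminf_kW_k$ and $W_k\le V_++\kappa$. In particular, $W_k(0)\to\kappa$, and $W_k\to+\infty$ everywhere if $\kappa=\infty$. For $y\in Y$, put
\begin{equation}
g_k(y)\doteq\sup\big\{g(z)-\half|(I-\Pi)M^kz|_{H_k}^2:\ \Pi M^kz=y\big\}.
\label{eq:gk}
\end{equation}
If $\gamma>\gamma_*$, then $\Pi=I$ and the penalty is absent. If $A$ is also invertible, then simply $g_k=g\circ M^{-k}$.

\begin{theorem}
\label{thm:explicit}
Let $\gamma>\gamma_*$ with $c_k$ arbitrary, or let $\gamma=\gamma_*$ with $c_k=0$. Then $W_k-c_k$ converges pointwise to a real-valued function $W$ if and only if $g_k-c_k$ hypo-converges on $Y$ to a proper function $f$. In that case $f(Ly)=f(y)-\lambda$, where $\lambda=\lim_k(c_{k+1}-c_k)$, and
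\begin{equation}
W(x)=V_+(x)+\sup_{y\in Y}\big\{f(y)-\half|x-y|_D^2\big\}.
\label{eq:limit}
\end{equation}
For every $\gamma\ge\gamma_*$, formula \eqref{eq:limit} is a bijection from the proper usc functions on $Y$ with $f\circ L=f$ onto the real-valued solutions of $\cS_1W=W$.
\end{theorem}
\begin{IEEEproof}
Given $y\in Y$, choose $u\in\ran M^n$ with $\Pi u=y$, and $z_k$ with $M^kz_k=u$. Then $Q_kz_k=H_ku\to Dy$, so $DY\subset X$. Evaluating \eqref{eq:rec} at $z_k$ and letting $k\to\infty$ gives
\begin{equation}
TDy=DLy,\qquad \half|y|_D^2=\half|Ly|_D^2+q(Dy).
\label{eq:TD}
\end{equation}
The matrix $D$ is injective on $Y$. For a function $f$ on $Y$, define $\mu_f(Dy)\doteq f(y)-\half|y|_D^2$, and $\mu_f\doteq-\infty$ on $X\setminus DY$. The map $f\mapsto\mu_f$ is injective, and $\mu_f$ is proper exactly when $f$ is. By \eqref{eq:TD}, $\cT\mu_f=\mu_{f\circ L^{-1}}$. Completing the square shows that $V_-+\cL\mu_f$ is the right side of \eqref{eq:limit}.

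By Theorem \ref{thm:main} and compactness, the convergence assertions reduce to the following claim: if $g_k-c_k$ hypo-converges to $f$ along a subsequence, then $\mu_k-c_k$ hypo-converges to $\mu_f$ along that subsequence.

If $\gamma>\gamma_*$, then $H_k$ restricts to isomorphisms $Y\to X$ that converge to the isomorphism $D|_Y$. Since $\mu_k(H_ky)=g_k(y)-\half|y|_{H_k}^2$, the claim is immediate.

Now let $c_k=0$. For fixed $z$, both $\Pi M^kz$ and the penalty in \eqref{eq:gk} tend to zero. Every subsequential hypo-limit $f$ of $g_k$ therefore has
\begin{equation}
f(0)=\kappa .
\label{eq:f0}
\end{equation}
Both conditions of the theorem thus require $\kappa<\infty$, and this may be assumed. Given points $z_k$, write $M^kz_k=y_k+e_k$ with $y_k\in Y$ and $e_k\in\ker D$, and put
\[
\alpha_k\doteq g(z_k)-\half|M^kz_k|_{H_k}^2=\Psi(z_k)+\rS_k(0,z_k),\qquad
\beta_k\doteq g(z_k)-\half|e_k|_{E_k}^2 .
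\]
Suppose that $\alpha_k$ is bounded below, or that $y_k$ is bounded and $\beta_k$ is bounded below. Since $g\le\kappa$ and $|M^kz_k|_{H_k}^2=|y_k|_D^2+|y_k+e_k|_{E_k}^2$, both $y_k$ and $|e_k|_{E_k}$ are bounded in either case. Then $|E_ke_k|\le\|E_k\|^{1/2}|e_k|_{E_k}\to0$, so
\begin{equation}
Q_kz_k=Dy_k+o(1),\qquad \alpha_k=\beta_k-\half|y_k|_D^2+o(1).
\label{eq:ab}
\end{equation}
Let $p_k\to p$ with $\mu_k(p_k)$ bounded below along a subsequence. Applying \eqref{eq:ab} to near maximizers in \eqref{eq:mu} shows that $p\in DY$ and $\limsup\mu_k(p_k)\le\mu_f(p)$. Conversely, let $y_k\to y$ be a recovery sequence with $f(y)>-\infty$. Applying \eqref{eq:ab} to near maximizers in \eqref{eq:gk} shows that $Q_kz_k$ is a recovery sequence for $\mu_f$ at $Dy$. This proves the claim.

Finally, let $f$ be proper and usc with $f\circ L=f$. Since $L^jy\to0$, it satisfies $f\le f(0)$, so $\mu_f\in\mathscr{M}_0$. By Corollary \ref{cor:eig}, \eqref{eq:limit} solves $\cS_1W=W$ and determines $f$. Every real-valued solution $W$ arises in this way, as is seen by taking $\Psi=W$.
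\end{IEEEproof}

\subsection{Convergence to a quadratic with an offset}

The conclusion of \cite[Theorem 4.5]{ZD} can now be characterized. Put $t(z)\doteq\log|M^nz|_D$, and recall the weights $\chi_t$ of \eqref{eq:chi} and \eqref{eq:comp}.

\begin{theorem}
\label{thm:quad}
Let $\gamma\ge\gamma_*$. The following are equivalent.
\begin{enumerate}
\item[(a)] $W_k$ converges pointwise to $V_-$ plus a real constant.
\item[(b)] $\kappa<\infty$, and
\begin{equation}
g(z)-\chi_{t(z)}(z)\to-\infty\quad\text{as}\quad t(z)\to\infty .
\label{eq:crit}
\end{equation}
\end{enumerate}
The constant is then $\kappa$, and \eqref{eq:crit} is vacuous if $Y=\{0\}$. If $\gamma>\gamma_*$, condition \eqref{eq:crit} reads $g(z)\to-\infty$ as $|M^nz|\to\infty$. If $A$ is also invertible, it reads $g(z)\to-\infty$ as $|z|\to\infty$.
\end{theorem}
\begin{IEEEproof}
As $W_k(0)\to\kappa$, both statements require $\kappa<\infty$, and the constant must be $\kappa$. By Theorem \ref{thm:explicit}, (a) holds if and only if $g_k$ hypo-converges to the function equal to $\kappa$ at $0$ and to $-\infty$ elsewhere. In view of \eqref{eq:f0}, (a) fails exactly when some subsequential hypo-limit is finite at a nonzero point. By \eqref{eq:ab} and \eqref{eq:comp}, this occurs exactly when there are $k_i\to\infty$ and $z_i$ such that
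\begin{equation}
\inf_ig(z_i)>-\infty,\qquad \sup_i\chi_{k_i}(z_i)<\infty,\qquad |M^{k_i}z_i|_D\asymp1 .
\label{eq:bad}
\end{equation}
Since $L$ is invertible and $L^j\to0$, there are constants $C$ and $0<a<a'$ with
\[
C^{-1}e^{-a'k}|M^nz|_D\le|M^kz|_D\le Ce^{-ak}|M^nz|_D .
\]
The last condition in \eqref{eq:bad} therefore implies $t(z_i)\asymp k_i$ for large $i$, and hence $\chi_{t(z_i)}(z_i)\asymp\chi_{k_i}(z_i)$. Thus \eqref{eq:bad} contradicts \eqref{eq:crit}.

Conversely, suppose that \eqref{eq:crit} fails along $z_i$ with $t(z_i)\to\infty$. As $g\le\kappa$, the sequence $g(z_i)$ is bounded below and $\chi_{t(z_i)}(z_i)$ is bounded. Let $k_i$ be the last $k$ with $|M^kz_i|_D\ge1$. Invertibility of $L$ gives $|M^{k_i}z_i|_D\asymp1$. Hence $k_i\asymp t(z_i)$, and \eqref{eq:bad} holds.

The final assertions follow from Theorem \ref{thm:kernel}(iii), the vanishing of $\chi_t$ for $\gamma>\gamma_*$, and Remark \ref{rem:M}.
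\end{IEEEproof}

\begin{remark}
For the kernel $\rS_{k,3}$, the payoff hypotheses of \cite[Theorem 4.5]{ZD} are that $g$ is continuous and $g(z)\le-\frac{\varepsilon}{2}|z|^2$ for large $|z|$. The other two kernels of \cite{ZD} are the value functions for the terminal payoffs $z^Tx$ and $-\half|x-z|_{M_0}^2$, where $M_0>0$. For these payoffs, $\kappa$ is finite for every $z$ exactly when $P_+>0$ and $P_++M_0>0$, respectively, and (b) then holds. Each of these kernels thus has a finite limit if and only if $\gamma\ge\gamma_*$ and the corresponding inequality holds, and the limit is $V_-(x)$ plus a function of $z$. So the conclusion of \cite[Theorem 4.5]{ZD} is statement (a) for all three kernels.
\end{remark}

\begin{theorem}
\label{thm:rate}
The following estimates hold locally uniformly in $x$.

(i) Let $\gamma>\gamma_*$, and let Theorem \ref{thm:quad}(b) hold. Let $Z$ be the nonempty compact set of limit points of sequences $M^nz_i$ with $g(z_i)\to\kappa$. Then
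\[
W_k(x)=V_-(x)+\kappa+\max_{y\in Z}x^TDM^{k-n}y+o(\|M^k\|),
\]
and $\|M^k\|$ decays exponentially.

(ii) Let $\gamma=\gamma_*$ and $\kappa<\infty$, and suppose that $g(z)\to-\infty$ as $|z|\to\infty$. Then $W_k(x)=V_-(x)+\kappa+O(1/k)$.
\end{theorem}
\begin{IEEEproof}
(i) Here $M^k=L^{k-n}M^n\to0$ and $\|L^{k-n}\|\asymp\|M^k\|$. From $\rS_k(0,z)\le-V_+(z)$ it follows that $J_k\ge D>0$. Then \eqref{eq:J} gives $E_k=Q_kJ_k^{-1}Q_k^T=O(\|M^k\|^2)$. By \eqref{eq:split},
\[
W_k(x)-V_-(x)+\half|x|_{E_k}^2=\sup_z\big\{g(z)+x^TH_kM^kz-\half|M^kz|_{H_k}^2\big\}.
\]
This is the claim if $M$ is nilpotent, so suppose that it is not.

The expression in braces is at most $g(z)+\half|x|_{H_k}^2$, and its supremum is at least $\kappa-o(1)$. Near maximizers thus have $g(z)$ bounded below, so $y=M^nz$ stays in a fixed bounded set by \eqref{eq:crit}. On that set, the expression equals $g(z)+x^TDM^{k-n}y+o(\|M^k\|)$. Hence maximizers up to an error $o(\|M^k\|)$ satisfy $g(z)\to\kappa$, and the distance from $y$ to $Z$ tends to zero. This gives the upper bound. The lower bound follows by inserting, for each fixed $k$, the sequences $z_i$ that define $Z$.

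(ii) By \eqref{eq:Wg}, for bounded $x$ the supremum in \eqref{eq:rep} may be restricted to a fixed bounded set, which may be taken to contain $\{g\ge\kappa-1\}$. It therefore suffices to show that the Hessian of $\rS_k$ converges at rate $O(1/k)$.

By \eqref{eq:comp}, $|M^kz|_{H_k}^2=O(1/k)$. Lemma \ref{lem:gram}, applied to $(F,B,R)$, and \eqref{eq:J} give $|x|_{E_k}^2=O(1/k)$. Finally, $|x^TQ_kz|\le|x|_D|M^kz|_D+|x|_{E_k}|M^kz|_{H_k}=O(1/k)$.
\end{IEEEproof}

\section{Examples}
\label{sec:ex}

Three examples are considered, all with $A=\half I$, $B=I$ and $\gamma=1$. In the scalar case, $\gamma_*=2\sqrt\Phi$, the coefficients $P_\pm$ solve $(P-\Phi)(1-P)=P/4$, and $M=2(1-P_+)$. Each terminal payoff is specified by $g=\Psi-V_+$.

\subsection{Above the critical gain}

Let $n=1$ and $\Phi=\frac16$. Then $P_-=\frac14$, $P_+=\frac23$, $M=\frac23$ and $g_k(y)=g((\frac32)^ky)$. Theorems \ref{thm:explicit} and \ref{thm:quad} give the following.
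\begin{enumerate}
\item If $g(z)=-\log(1+z^2)$, then $W_k(x)\to x^2/8$, although $g$ has no quadratic margin.
\item If $g(z)=\arctan z$, then $f=\frac\pi2$ on $[0,\infty)$ and $f=-\frac\pi2$ on $(-\infty,0)$. Hence
\[
W_k(x)\to\tfrac13x^2+\max\big\{\tfrac\pi2-\tfrac5{24}\min(x,0)^2,\ -\tfrac\pi2\big\}.
\]
An analytic terminal payoff can thus have a non-differentiable limit.
\item If $g(z)=\cos(\frac a2\log(1+z^2))$ with $a>0$, then $g_k(y)=\cos(a\log|y|+ka\log\frac32)+o(1)$, locally uniformly for $y\ne0$. The value functions converge if and only if $a\log\frac32\in2\pi\Z$.
\item If $g(z)=\log(1+z^2)$, then $W_k-2k\log\frac32$ converges to \eqref{eq:limit} with $f(y)=\log y^2$.
\end{enumerate}

\subsection{At the critical gain}

Let $n=1$ and $\Phi=\frac14$. Then $P_\pm=\half$, $M=T=1$, $H_k=\frac1{2k}$, $q(p)=p^2$ and $\mu_k(p)=g(2kp)-kp^2$. For $g(z)=-z^2$,
\[
W_k(x)=\tfrac14x^2-\frac{x^2}{4k+1},
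\]
so the rate in Theorem \ref{thm:rate}(ii) cannot be improved.

For $g(z)=\sqrt{1+z^2}$, the sequence $\mu_k-k$ hypo-converges to the function equal to $0$ at $\pm1$ and to $-\infty$ elsewhere. By Theorem \ref{thm:main}, $W_k(x)-k\to\frac14x^2+|x|$. Since $Y=\{0\}$, this limit is not of the form \eqref{eq:limit}. The restriction on $c_k$ in Theorem \ref{thm:explicit} therefore cannot be dropped.

\subsection{Interaction of stable and unimodular modes}

Let $n=2$ and $\Phi=\diag(\frac16,\frac14)$, so that $\gamma=\gamma_*$ and the two preceding systems run in parallel. Then $M=\diag(\frac23,1)$ and $D=\diag(\frac5{12},0)$. Condition \eqref{eq:crit} is equivalent to
\[
g(z)-\frac{z_2^2}{\log|z_1|}\to-\infty\quad\text{as }|z_1|\to\infty,\ \text{uniformly in }z_2 .
\]
For $s>0$, take $g(z)=-(z_2-[\log(e+z_1^2)]^s)^2$. Maximizing over $z_2$ in \eqref{eq:gk} gives
\[
g_k(y)=-\frac{[\log(e+(\frac32)^{2k}y^2)]^{2s}}{4k+1}.
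\]
By Theorem \ref{thm:explicit},
\[
W_k\to
\begin{cases}
V_+, & s<\half,\\
\max\{V_-,\ V_+-\half\log\frac32\}, & s=\half,\\
V_-, & s>\half .
\end{cases}
\]
In all three cases, $\sup_{z_2}g(z_1,z_2)=0$ for every $z_1$. The limit at the critical gain thus cannot be found by maximizing out the unimodular mode, and it is sensitive to logarithmic features of the terminal payoff.

\section{Conclusions}
\label{sec:conc}

For controllable discrete time linear regulator problems, convergence of the value functions up to additive constants has been characterized for arbitrary terminal payoffs and all positive gains. The characterization identifies every real-valued max-plus eigenfunction and its domain of attraction. The quadratic limit of \cite{ZD} is attained exactly under the growth condition of Theorem \ref{thm:quad}, which contains logarithmic weights at the critical gain. Systems that are only stabilizable, and rates of convergence to non-quadratic limits, have not been treated.

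\end{document}
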